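# High Order Implicit Runge-Kutta Methods on Adapted Grids for Tame Convex Gradient Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimization methods based on differential equations assume that a stable implicit formula of high order follows the gradient flow in few steps, however stiff the problem is. We prove this for convex functions of bounded algebraic complexity. Let $f$ be a convex polynomial of degree $d$ in $n$ variables which has a minimizer at distance $R$ from the initial point. On a suitable grid of at most $C\varepsilon^{-1/q}$ steps, the $q$-stage Radau IIA method follows the whole trajectory with error at most $\varepsilon R$, where $C$ depends only on $n$, $d$ and $q$. The same holds in every semialgebraic family of convex, possibly nonsmooth functions. A finite-time version holds for weakly convex functions definable in any o-minimal structure. For convex semialgebraic families we also compute the trajectory on a finite interval, to relative accuracy $\varepsilon$, in $O(\varepsilon^{-\eta})$ real-number operations for every $\eta>0$. The constants come from a compactness argument and are not explicit.

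*Mathematics subject classification:* 65L04, 65L06, 65K05, 90C25, 03C64.

*Key words:* Gradient flow, Runge-Kutta method, Stiffness, Semialgebraic function, Adaptive approximation.

## 1. Introduction

A classical approach to the problem

$$\min_{x\in R^n} f(x) \tag{1.1}$$

is to apply a stiff integrator to the gradient system

$$x'=-\nabla f(x),\qquad x(0)=x_0. \tag{1.2}$$

Brown and Bartholomew-Biggs [3] used the linearized backward Euler formula. Luo [15] replaced it by an L-stable and B-stable singly diagonally implicit Runge-Kutta (SDIRK) formula, on the ground that a formula of higher order stays closer to the flow. His comparison concerns the quadratic model of $f$. We study the question behind it: does higher order reduce the number of steps needed to follow (1.2) when $f$ is not quadratic and is arbitrarily stiff?

Two kinds of error bounds are known. For every convex function, the backward Euler method with $N$ equal steps has error $O(T\|x'(0)\|/N)$ on $[0,T]$ (see [16, 20]). The theory of B-convergence (see [9, 11]) gives higher orders, but its constants contain high derivatives of the exact solution. These can be arbitrarily large long after the initial transient, and for nonsmooth $f$ they need not exist. Sharper results use a special structure, such as singular perturbation form [11, Chapter VI] or semilinearity [18]. Energy and stability estimates for gradient systems are given in [10, 17]. To our knowledge, no bound of arbitrary order which is independent of the coefficients was known, even for convex quartic polynomials. Over the class of all convex functions such a bound is false (Section 6).

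We prove that it holds for tame functions. Consider a semialgebraic family of convex functions, for example all convex polynomials of a given degree on $R^n$. Suppose that $f$ has a minimizer, and let $0<\varepsilon\le1$. Theorem 4.4 gives a grid with $N$ steps on which the $q$-stage Radau IIA solution $u$ satisfies

$$\sup_{t\ge0}\|u(t)-x(t)\|\le\varepsilon\,{\rm dist}(x_0,\arg\min f),\qquad N\le C\varepsilon^{-1/q}. \tag{1.3}$$

The constant depends only on $q$ and the family. The function may be nonsmooth or include constraints, and its minimizers may be degenerate or non-isolated. Theorem 4.2 is a finite-time version for weakly convex functions in any o-minimal structure. Both theorems also hold for an SDIRK scheme with $O(\log(2/\varepsilon))$ stages.

These grids are defined from the exact solution, and we do not claim that a standard step size controller finds them. For convex semialgebraic families, however, Theorem 5.1 computes the trajectory on $[0,T]$ with error $\varepsilon T\|x'(0)\|$ in $O(\varepsilon^{-\eta})$ real-number operations, for every $\eta>0$.

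The main step is a regularity result, Theorem 3.6. It says that these trajectories can be approximated adaptively as well as if their derivatives were bounded. For semialgebraic curves, results of this type go back to Yomdin [21], from whom we take the idea of rescaling within a class of bounded complexity. Gradient trajectories are in general not semialgebraic, and the usual tame estimates [5, 13] control only their length. We combine an energy estimate, which uses extremal curves as in [5, 13], with a dimension reduction argument in the style of Federer [8]. The induction is on the dimension of the symmetry group of the rescaled equation.

Section 2 describes the method and the class of functions. Section 3 analyzes the flow and Section 4 analyzes the method. Section 5 treats the computation of the trajectory, and Section 6 gives examples which show why the hypotheses are needed. We write $\|\cdot\|$ for the Euclidean norm, $|I|$ for the length of a compact interval $I$, and $\mathcal P_p$ for the $R^n$-valued polynomials of degree at most $p$.

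## 2. The Iterated Radau Method

Let $\mu\ge0$. We call $f:R^n\to R\cup\{+\infty\}$ *$\mu$-weakly convex* if $F=f+\frac\mu2\|\cdot\|^2$ is proper, lower semicontinuous and convex. "Convex" will mean the case $\mu=0$. We put $\partial f=\partial F-\mu I$ and read (1.2) as $x'\in-\partial f(x)$, always with $\partial f(x_0)\neq\emptyset$.

We use the following standard facts (see [1, Chapter 4] and [2, Chapter III]). There is a unique locally Lipschitz solution on $[0,\infty)$. Its right derivative $x'(t)$ exists for every $t$, and $-x'(t)$ is the element of least norm in $\partial f(x(t))$. The function $e^{-\mu t}\|x'(t)\|$ is nonincreasing, and

$$f(x(s))-f(x(t))=\int_s^t\|x'\|^2. \tag{2.1}$$

If $\mu=0$ and $x^\star$ is a minimizer, then $x(t)$ converges to a minimizer, and

$$\|x(t)-x^\star\|\le\|x_0-x^\star\|,\qquad t\|x'(t)\|\le\|x_0-x^\star\|. \tag{2.2}$$

For $\lambda\mu<1$ the map ${\rm prox}_{\lambda f}=(I+\lambda\partial f)^{-1}$ is Lipschitz with constant $(1-\lambda\mu)^{-1}$.

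The Moreau envelope $\phi_\lambda$ of a convex function $\phi$ is convex. Its gradient is $1/\lambda$-Lipschitz and satisfies $\|\nabla\phi_\lambda(y)\|\le{\rm dist}(0,\partial\phi(y))$. Let $y$ and $y_\lambda$ be the flows of $\phi$ and $\phi_\lambda$ from the same point. Since $-y_\lambda'\in\partial\phi(y_\lambda+\lambda y_\lambda')$, monotonicity gives

$$\frac{d}{dt}\|y-y_\lambda\|^2\le2\lambda\langle y'-y_\lambda',y_\lambda'\rangle\le\frac\lambda2\|y'\|^2. \tag{2.3}$$

This remains true when $\phi$ depends on $t$.

Let $0<c_1<\dots<c_q=1$ be the Radau nodes and let $\ell_j$ be their Lagrange polynomials. Put $\beta_j(\tau)=\int_0^\tau\ell_j$, $A=(\beta_j(c_i))_{ij}$ and $b_j=\beta_j(1)$. A Radau IIA step of length $h$ from $x_k$ is

$$X=\mathbf 1x_k+AK,\qquad K_i\in-h\,\partial f(X_i),\qquad x_{k+1}=X_q, \tag{2.4}$$

where $X,K\in(R^n)^q$ and $\mathbf 1x_k=(x_k,\dots,x_k)$. This method is L-stable and B-stable, as required in [15].

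**Theorem 2.1.** *(See [11, Sections IV.12 and IV.14].) The weights $b_i$ are positive, and $(m_{ij})=BA+A^TB-bb^T$ is positive semidefinite, where $B={\rm diag}(b_i)$. The matrix $A$ is invertible, and there is a positive diagonal matrix $W$ such that $WA^{-1}+A^{-T}W$ is positive definite.*

Hence we can fix a small $r>0$ such that $I-rA^{-1}$ is a strict contraction in the norm $(\sum W_{ii}\|X_i\|^2)^{1/2}$. Consider the diagonal iteration

$$X_i^{j+1}={\rm prox}_{rhf}\big(X_i^j-r[A^{-1}(X^j-\mathbf 1x_k)]_i\big),\qquad X^0=\mathbf 1x_k, \tag{2.5}$$

which is in the spirit of [12]. There are $h_0\in(0,\frac1{2r})$ and $\kappa\in(0,1)$, depending only on $q$, such that (2.5) is a $\kappa$-contraction whenever $h\mu\le h_0$. Its fixed point $X^\infty$ is the unique solution of (2.4). The first $m$ sweeps form an SDIRK scheme with $qm$ stages and diagonal coefficient $r$.

**Algorithm 2.2.** *The Iterated Radau Method*

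**Step 0: Choose the parameters.** *Take a grid $0=t_0<\dots<t_N$ with $\mu(t_{k+1}-t_k)\le h_0$, and $m\in\{1,2,\dots,\infty\}$. Set $k=0$.*

**Step 1: Test for termination.** *If $k=N$, set $u(t)=x_N$ for $t\ge t_N$ and stop.*

**Step 2: Compute the stages.** *With $h=t_{k+1}-t_k$, compute $X^m$ from (2.5) and set $x_{k+1}=X_q^m$.*

**Step 3: Interpolate.** *On $[t_k,t_{k+1}]$ let $u\in\mathcal P_q$ satisfy $u(t_k)=x_k$ and $u(t_k+c_ih)=X_i^m$. Replace $k$ by $k+1$ and return to Step 1.*

For $m=\infty$ this is the Radau IIA method with its collocation polynomial.

We fix an o-minimal structure on the real field (see [7]), and "definable" refers to it. The reader may replace "definable" by "semialgebraic" throughout. A *definable family* of sets consists of the fibres of one definable set over a finite-dimensional parameter space. Extended-valued functions are identified with their epigraphs.

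The structure is *polynomially bounded* if every definable function of one variable grows at most polynomially at infinity. The semialgebraic and the globally subanalytic structures have this property. The structure generated by $\exp$ is o-minimal but does not have it.

For a closed set $X\subset R^l$ let $\delta_X=\min\{1,{\rm dist}(\cdot,X)\}$, and put

$$\mathbf d(X,Y)=\sup_\zeta\frac{|\delta_X(\zeta)-\delta_Y(\zeta)|}{1+\|\zeta\|}.$$

The closed sets, including the empty set, form a compact metric space under $\mathbf d$. Its convergence is Painlevé-Kuratowski convergence (see [19, Chapter 4]).

**Theorem 2.3.** *(See [7] for (i)-(iii) and [14] for (iv).)*

*(i) Sets given by first-order formulas in definable sets are definable. A definable family of nonempty sets has a definable selection.*

*(ii) The members of a definable family have a bounded number of connected components.*

*(iii) For a definable family of functions of one variable there is a number $M$ with the following property. After the removal of at most $M$ points, which depend definably on the parameter, each function is $C^1$ and monotone, with monotone derivative, on every remaining interval.*

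*(iv) Every limit of a sequence of closed sets from a definable family is definable.*

Part (iv) is stated in [14] for Hausdorff limits of compact sets. Our form follows by stereographic projection, after adding the point at infinity to each set.

## 3. Analysis of the Gradient Flow

The difference between a trajectory and a polynomial satisfies a time-dependent gradient system, so we work with such systems. Fix an integer $p\ge1$ and a definable family $\mathcal D$ of $C^1$ functions $\phi(t,y)$ on $R\times R^n$ which are convex in $y$. The symbol $\nabla$ refers to $y$. Put

$$\Gamma_\phi=\{(t,y,-\nabla\phi(t,y))\}\subset R^{1+2n}.$$

An absolutely continuous curve $y$ *solves* a closed set $\Gamma\subset R^{1+2n}$ if $(t,y(t),y'(t))\in\Gamma$ for almost every $t$. We write $\Gamma(t)$ for the fibre over $t$.

Let $G$ be the semialgebraic Lie group of all maps

$$g(t,y,v)=\Big(at+b,\ cy+P(t),\ \frac{cv+P'(t)}a\Big),\qquad a,c>0,\ b\in R,\ P\in\mathcal P_p. \tag{3.1}$$

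The coefficient $a=a(g)$ is a homomorphism. The group acts continuously on the space of closed sets. Through the first two components it also acts on points $(t,y)$ and on graphs of curves. If $y$ solves $\Gamma$, then $gy$ solves $g\Gamma$. Moreover $g\Gamma_\phi=\Gamma_{\phi^g}$, where

$$\phi^g(at+b,Y)=\frac{c^2}a\,\phi\Big(t,\frac{Y-P(t)}c\Big)-\frac1a\langle P'(t),Y\rangle .$$

We enlarge $\mathcal D$ to the definable family of all $\phi^g$, so that the family of sets $\Gamma_\phi$ is invariant under $G$. Up to Theorem 3.5, constants depend only on $\mathcal D$ and $p$.

A *normalized pair* is a pair $(\Gamma_\phi,y)$ such that $\phi\in\mathcal D$, the curve $y$ solves $\Gamma_\phi$ on $[0,1]$, and $\sup\|y\|\le2$.

**Lemma 3.1.** *For each $\phi\in\mathcal D$ there is a set $Z\subset[0,1]$ of at most $M$ points, containing $0$ and $1$ and depending definably on $\phi$, with the following property. If $(\Gamma_\phi,y)$ is a normalized pair and $[t_1,t_2]\subset[0,1]$ has distance at least $\rho>0$ from $Z$, then*

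$$\int_{t_1}^{t_2}\|y'\|^2\le C\rho^{-4}.$$

*Proof.* Let $\Omega$ be the closed ball of radius $2$ about the origin. Select definably a minimizer $z(t)$ of $\phi(t,\cdot)$ on $\Omega$, and put $\psi(t,y)=\phi(t,y)-\phi(t,z(t))$. By convexity,

$$0\le\psi\le4\|\nabla\phi\|\quad\text{on }\Omega. \tag{3.2}$$

Wherever $z$ is differentiable, select definably a maximizer $\xi(t)\in\Omega$ of $\partial_t\psi/(1+\|\nabla\phi\|)^{3/2}$, and put $w(t)=(1+\psi(t,\xi(t)))^{-1/2}$.

Apply Theorem 2.3(iii) to $w$ and to the coordinates of $z$ and $\xi$. Let $Z$ consist of the exceptional points and of $0$ and $1$. These functions are bounded by $2$, and the absolute values of their derivatives are monotone between the points of $Z$. Their derivatives are therefore bounded by $4/{\rm dist}(t,Z)$.

Let ${\rm dist}(t,Z)\ge\rho/2$. At the point $\xi(t)$, the chain rule and (3.2) give

$$\partial_t\psi=-2w'(1+\psi)^{3/2}-\langle\nabla\phi,\xi'\rangle\le C\rho^{-1}(1+\|\nabla\phi\|)^{3/2}.$$

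By the choice of $\xi$, this bound for $\partial_t\psi$ holds on all of $\Omega$. Young's inequality yields

$$\frac d{dt}\psi(t,y(t))\le-\frac12\|y'\|^2+C\rho^{-4}. \tag{3.3}$$

Convexity also gives $\frac d{dt}\frac12\|y-z\|^2\le-\psi(t,y)+C\rho^{-1}$. Integrating this over $[t_1-\rho/2,t_1]$, we find a time in that interval at which $\psi(t,y(t))\le C\rho^{-1}$. Now integrate (3.3) from that time to $t_2$ and use $\psi\ge0$. $\square$

We say that normalized pairs $(\Gamma_k,y_k)$ converge to the *limit pair* $(\Gamma,y)$ if the following holds. We have $\Gamma_k\to\Gamma$ and $y_k\to y$ pointwise. Moreover, there is a finite set $Z\supset\{0,1\}$ such that, on each compact interval in $[0,1]\setminus Z$, the convergence of $y_k$ is uniform and $y_k'$ is bounded in $L^2$. By Theorem 2.3(iv), the set $\Gamma$ is definable.

**Lemma 3.2.** *Every sequence of normalized pairs has a convergent subsequence. If $(\Gamma,y)$ is a limit pair, then $y$ solves $\Gamma$ on each compact interval in $[0,1]\setminus Z$. Two curves which solve $\Gamma$ on a subinterval of $[0,1]$ and agree at its left endpoint are equal.*

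*Proof.* Pass to a subsequence along which the sets $\Gamma_k$ and the finite sets of Lemma 3.1 converge. The first assertion then follows from Lemma 3.1 and the Arzelà-Ascoli theorem.

We next show that, along a subsequence, $\Gamma_k(t)\to\Gamma(t)$ for almost every $t\in[0,1]$. For rational $\zeta\in R^{2n}$, the functions $t\mapsto\delta_{\Gamma_k(t)}(\zeta)$ have uniformly bounded variation by Theorem 2.3(iii). Write them as differences of uniformly bounded nondecreasing functions. By Helly's theorem we may assume that all these monotone functions converge pointwise.

Let $t\in(0,1)$ be a continuity point of all the limits, which excludes only countably many $t$. If $t_k\to t$, then

$$\delta_{\Gamma_k(t_k)}(\zeta)-\delta_{\Gamma_k(t)}(\zeta)\to0$$

for rational $\zeta$, and hence for all $\zeta$. If $\zeta\in\Gamma(t)$, we can choose $t_k$ so that the first term tends to zero. Thus $\Gamma(t)\subset\liminf\Gamma_k(t)$. The inclusion $\limsup\Gamma_k(t)\subset\Gamma(t)$ is immediate.

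A nonempty limit of maximal monotone graphs is maximal monotone [19, Theorem 12.32]. So for almost every $t$ the set $\{(z,-v):(z,v)\in\Gamma(t)\}$ is empty or maximal monotone. The distance between two solutions is therefore nonincreasing, which proves the last assertion.

Finally, consider a compact interval disjoint from $Z$. A subsequence of $(y_k',\|y_k'\|)$ converges weakly in $L^2$ to some $(y',\ell)$. By Mazur's lemma, convex combinations of its tails converge almost everywhere. Fix a time $t$ at which they converge to a finite limit and $\Gamma_k(t)\to\Gamma(t)$. Then $\liminf\|y_k'(t)\|<\infty$, so $\Gamma(t)\ne\emptyset$. Approximating any $(z,v)\in\Gamma(t)$ by points of $\Gamma_k(t)$, we obtain from monotonicity

$$\langle y_k'(t)-v,\ y(t)-z\rangle\le o(1)\,(1+\|y_k'(t)\|).$$

The convex combinations give $\langle y'(t)-v,y(t)-z\rangle\le0$. By maximality, $(y(t),y'(t))\in\Gamma(t)$. $\square$

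The next lemma says that a definable set gains symmetries whenever it degenerates under the group. For a closed definable subgroup $K\subset G$ and a closed definable set $X$, let $K_X=\{g\in K:gX=X\}$. This subgroup is closed and definable, so it is a Lie group with finitely many components.

**Lemma 3.3.** *Let $X,Y\subset R^{1+2n}$ be closed and definable. Suppose that $g_k\in K$, $g_kX\to Y$ and $\dim K_Y\le\dim K_X$. Then there are $h_k\in K_X$ such that $g_kh_k$ has a subsequence converging in $K$.*

*Proof.* The function $|g|=a+a^{-1}+|b|+c+c^{-1}+\|P\|$, with the Euclidean norm of the coefficients of $P$, is proper on $G$. Put $\nu(g)=\inf_{h\in K_X}|gh|$. If the conclusion fails, then $\nu(g_k)\to\infty$. By Theorem 2.3 there is then a definable curve $g(s)\in K$, continuous for large $s$, such that

$$\mathbf d(g(s)X,Y)<1/s,\qquad\nu(g(s))>s.$$

The stabilizer of $X_s=g(s)X$ is $K_s=g(s)K_Xg(s)^{-1}$. Let $\mathfrak k_s$ and $\mathfrak k_Y$ be the Lie algebras of $K_s$ and $K_Y$. If $s_j\to\infty$ and $\xi_j\in\mathfrak k_{s_j}$ tends to $\xi$, then $\exp(\tau\xi)Y=Y$ for all $\tau$, by continuity of the action. Since $\dim\mathfrak k_Y\le\dim\mathfrak k_s$, the dimensions are equal and $\mathfrak k_s\to\mathfrak k_Y$.

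Let $\mathfrak m$ be a complement of $\mathfrak k_Y$ in the Lie algebra of $K$. Choose $\rho>0$ so small that two conditions hold for $\xi\in\mathfrak m$ with $\|\xi\|\le\rho$. First, $\exp\xi\in K_Y$ only if $\xi=0$. Second, the map $(\xi,\zeta)\mapsto\exp\xi\exp\zeta$ from $\mathfrak m\times\mathfrak k_Y$ to $K$ has an invertible differential at $(\xi,0)$. The second condition remains true with $\mathfrak k_s$ in place of $\mathfrak k_Y$ when $s$ is large. Hence

$$U_s=\{\exp\xi:\xi\in\mathfrak m,\ \|\xi\|<\rho\}\,K_s$$

is open in $K$. The set $U_s'$ defined in the same way with $\|\xi\|\le\rho$ is closed.

The curve $s'\mapsto g(s')g(s)^{-1}$, $s'\ge s$, starts in $U_s$. While it lies in $U_s'$, we have $g(s')\in\exp(\xi)g(s)K_X$ with $\|\xi\|\le\rho$, which bounds $\nu(g(s'))$. So the curve leaves $U_s'$, and by connectedness it meets $U_s'\setminus U_s$. Thus $X_{s'}=\exp(\xi)X_s$ for some $s'\ge s$ and some $\xi\in\mathfrak m$ with $\|\xi\|=\rho$. Letting $s\to\infty$, we obtain $Y=\exp(\xi)Y$ for some such $\xi$. This contradicts the choice of $\rho$. $\square$

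For a bounded curve $y$ and an interval $I$ we define

$$E(y,I)=\min_{P\in\mathcal P_p}\sup_I\|y-P\|,\qquad\omega(y,I)=\big(|I|\,E(y,I)\big)^{1/p},\qquad\mathcal H(y,I)=\inf\sum_j\omega(y,I_j).$$

The infimum is over all finite partitions of $I$ into intervals. We use three properties.

(a) $\mathcal H$ is monotone and subadditive in $I$, and $\mathcal H\le\omega\le(|I|\sup\|y\|)^{1/p}$. The map (3.1) multiplies both $\mathcal H$ and $\omega$ by $(ac)^{1/p}$.

(b) If $y\in C^{p+1}(I)$, then $\mathcal H(y,I)=0$. Indeed, $\omega(y,J)=O(|J|^{(p+2)/p})$ for $J\subset I$.

(c) Let $y_k$ be uniformly bounded and converge to $y$ locally uniformly outside a finite set, and let $\mathcal H(y,[0,1])=0$. Then there is one partition of $[0,1]$ with $\sum_j\omega(y_k,I_j)\le\frac12$ for all large $k$. To see this, cover the finite set by very short intervals, using (a). On the rest, choose a partition with a small sum for $y$ and use uniform convergence.

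**Lemma 3.4.** *Every limit pair $(\Gamma,y)$ satisfies $\mathcal H(y,[0,1])=0$.*

*Proof.* Suppose not. Among the limit pairs with $\mathcal H(y,[0,1])>0$, choose one for which $\dim G_\Gamma$ is largest.

Let $S$ be the set of $t\in[0,1]\setminus Z$ such that $\mathcal H(y,J)>0$ for every interval $J$ containing $t$ in its interior. The set $S$ is infinite. Otherwise we could cover $S\cup Z$ by arbitrarily short intervals and the rest by finitely many intervals with $\mathcal H=0$. Hence one component of $[0,1]\setminus Z$ contains points $t_0<t_1<t_2$ with $t_0,t_1\in S$. Put $\pi=(t_0,y(t_0))$. We shall show that $y$ is smooth on $(t_0,t_2)$, which contradicts $t_1\in S$ by (b).

*Rescaling at $t_0$.* Every interval $J$ with $\mathcal H(y,J)>0$ contains an interval $I$ with $\mathcal H(y,I)>\frac12\omega(y,I)$. Otherwise subadditivity would give $\mathcal H(y,J)\le\frac12\mathcal H(y,J)$. So there are such intervals $I_k$, disjoint from $Z$ and converging to $\{t_0\}$. They satisfy $E(y,I_k)>0$.

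Define $g_k\in G$ by $a=|I_k|$, $b=\min I_k$, $c=E(y,I_k)$ and $P(t)=Q_k(at+b)$, where $Q_k$ is a best approximation of $y$ on $I_k$. On $[0,1]$ the curve $\hat y_k=g_k^{-1}y$ satisfies

$$\sup\|\hat y_k\|\le1,\qquad\mathcal H(\hat y_k,[0,1])>\tfrac12. \tag{3.4}$$

Since $y$ is continuous at $t_0$, the maps $g_k$ converge to the constant $\pi$, uniformly on bounded subsets of $R\times R^n$.

The sequence which defines $(\Gamma,y)$ converges uniformly on $I_k$. Applying $g_k^{-1}$ to a sufficiently late term, we obtain a normalized pair within $1/k$ of $(g_k^{-1}\Gamma,\hat y_k)$, in the metric $\mathbf d$ and the supremum norm. By Lemma 3.2, along a subsequence there is a limit pair $(\hat\Gamma,\hat y)$ such that $g_k^{-1}\Gamma\to\hat\Gamma$ and $\hat y_k\to\hat y$ locally uniformly outside a finite set. By (3.4) and (c), $\mathcal H(\hat y,[0,1])>0$. Our choice of $\Gamma$ therefore gives $\dim G_{\hat\Gamma}\le\dim G_\Gamma$.

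*A symmetry which fixes $\pi$.* By Lemma 3.3 there are $h_k\in G_\Gamma$ such that $g_k^{-1}h_k$ converges along a subsequence. Writing $h_k=g_k(g_k^{-1}h_k)$, we see that

$$a(h_k)\to0,\qquad h_k\pi\to\pi.$$

Apply Lemma 3.3 again, now with $K=G_\Gamma$ and $X=Y=\{\pi\}\times R^n$. It gives elements $l_k$ of the group $L=\{g\in G_\Gamma:g\pi=\pi\}$ such that $h_kl_k$ converges along a subsequence. Thus $a(l_k)\to\infty$. Since $L$ has finitely many components, $a$ is not constant on its identity component. So $L$ contains a one-parameter subgroup $l(\sigma)$ with $a(l(\sigma))=e^\sigma$. It acts on time by $t\mapsto t_0+e^\sigma(t-t_0)$.

*Smoothness.* For $\sigma\le0$, the image of $y|_{[t_0,t_2]}$ under $l(\sigma)$ solves $\Gamma$ and starts at $\pi$. By Lemma 3.2 it coincides with $y$ on its domain. In particular,

$$l(\sigma)\,(t_2,y(t_2))=(t,y(t)),\qquad t=t_0+e^\sigma(t_2-t_0).$$

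The left side is a smooth function of $\sigma$. Hence $y$ is smooth on $(t_0,t_2)$. $\square$

**Theorem 3.5.** *Let $\phi\in\mathcal D$, let $y$ solve $\Gamma_\phi$ on $[0,1]$ with $\sup\|y\|\le1$, and let $0<\delta\le1$. Then $[0,1]$ has a partition into at most $C\delta^{-1/p}$ intervals $I$ with $|I|\,E(y,I)\le\delta$.*

*Proof.* There is an integer $k_0$ such that every normalized pair admits a partition into at most $k_0$ intervals with $\sum\omega\le\frac12$. Otherwise, take for each $k$ a pair for which $k$ intervals do not suffice. Lemma 3.2, Lemma 3.4 and (c) then give a contradiction.

By invariance under $G$, every interval $I\subset[0,1]$ with $\omega(y,I)>0$ can therefore be cut into at most $k_0$ intervals whose values of $\omega$ add up to at most $\frac12\omega(y,I)$. Starting from $[0,1]$, we cut in this way every interval with $\omega>\delta^{1/p}$. The values of $\omega$ in generation $j$ add up to at most $2^{-j}$. So at most $2\delta^{-1/p}$ intervals are ever cut. $\square$

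We now return to (1.2). The truncation error of a Runge-Kutta step is governed by the velocity, through the quantity

$$D_q(I)=|I|\min_{Q\in\mathcal P_{q-1}}\sup_{t\in I}\|x'(t)-Q(t)\|.$$

The *dyadic subintervals* of $J$ are $J$ and the intervals obtained from it by repeated bisection. The following count has the same form as the one for a curve with bounded derivative of order $q+1$.

**Theorem 3.6.** *Let $\mathcal F$ be a definable family of functions on $R^n$ and let $q\ge1$. There is a constant $C=C(\mathcal F,q)$ with the following property. Let $f\in\mathcal F$ be $\mu$-weakly convex, let $x$ solve (1.2), and let $J$ be a time interval with $\mu|J|\le\frac14$ on which $\|x'\|\le V$. Then, for every $\theta>0$, at most*

$$C\,(|J|V/\theta)^{1/(q+1)}$$

*dyadic subintervals $I$ of $J$ satisfy $D_q(I)>\theta$.*

*Proof.* We may assume $V>0$. The translates and rescalings of the members of $\mathcal F$ form a definable family, and weak convexity is a definable condition. So we may assume that $J=[0,1]$, $V=1$, $x(0)=0$, and that all members of $\mathcal F$ are $\mu$-weakly convex with $\mu=\frac14$. Put $\beta=1/(q+2)$ and $p=11(q+2)$, and let $0<\sigma\le\frac12$.

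*Approximation of $x$.* Let $\tilde f=F_\lambda-\frac\mu2\|\cdot\|^2$, and let $\tilde x$ be its flow from $0$. The calculation (2.3) and Gronwall's inequality show that $\tilde x\to x$ uniformly as $\lambda\to0$. Fix $\lambda$ with $\sup\|\tilde x-x\|\le\sigma^{10}$.

Let $\chi:R\to[1,4]$ be a semialgebraic $C^1$ function which equals $2+t$ on $[0,1]$. The functions

$$\phi(t,y)=\chi^{-2}\tilde f(\chi y)+\frac{\|y\|^2}{2\chi}$$

are $C^1$ and convex in $y$, and they form a definable family as $f$ and $\lambda$ vary. The curve $\tilde x/\chi$ solves $\Gamma_\phi$ on $[0,1]$ and is bounded by $1$. Theorem 3.5 gives a partition into at most $C\sigma^{-10/p}$ intervals with $|I|E(x/\chi,I)\le2\sigma^{10}$. Since $x/\chi$ is $1$-Lipschitz, we also have $E(x/\chi,I)\le|I|$. Thus on each of these intervals

$$\|x-P\|\le C\sigma^5\quad\text{for some }P\in\mathcal P_{p+1}. \tag{3.5}$$

*Approximation of $x'$.* For $[t-s,t+s]\subset[0,1]$, put $v=x'(t)$ and $v_\pm=\pm(x(t\pm s)-x(t))/s$. By (2.1) and weak convexity,

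$$-s\|v_+\|^2\ge f(x(t+s))-f(x(t))\ge-s\langle v,v_+\rangle-\tfrac\mu2s^2.$$

Hence $\|v-v_+\|^2\le\|v\|^2-\|v_+\|^2+\mu s$. For almost every $\tau\in[t-s,t]$ we have

$$\frac d{d\tau}\frac12\|x(\tau)-x(t)\|^2\le f(x(t))-f(x(\tau))+\tfrac\mu2s^2\le-(t-\tau)e^{-2\mu s}\|v\|^2+\tfrac\mu2s^2.$$

Integration gives $\|v\|^2\le\|v_-\|^2+3\mu s$. Together these inequalities yield

$$\|v-v_+\|^2\le2\|v_--v_+\|+s. \tag{3.6}$$

Consider an interval $I$ of the partition. If $|I|\le\sigma$, then $D_{p+1}(I)\le\sigma$. Otherwise $P$ has oscillation at most $C|I|$ on $I$, and Markov's inequality gives $\|P''\|\le C/\sigma$ there. Take $s=\sigma^3$ and cut off an interval of length $s$ at each end of $I$. On the middle part, (3.5) gives $\|v_\pm-P'(t)\|\le C\sigma^2$, and then (3.6) gives $\|x'-P'\|\le C\sigma$.

We now have a partition into at most $C\sigma^{-10/p}$ intervals with $D_{p+1}\le C_1\sigma$, where $C_1\ge1$. A dyadic interval with $D_{p+1}>C_1\sigma$ is longer than $\sigma$ and contains a partition point in its interior. There are at most $C\sigma^{-10/p}\log(2/\sigma)$ such intervals. Since $10/p<\beta$ and $D_{p+1}(I)\le|I|$, summation over $\sigma=2^{-j}$ gives

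$$\sum_{I\ {\rm dyadic}}D_{p+1}(I)^\beta\le C. \tag{3.7}$$

*Reduction of the degree.* We use a standard telescoping argument (compare [6]). For a dyadic interval $L$, let $Q_L\in\mathcal P_p$ be a best approximation of $x'$ on $L$. If $L$ has the parent $\hat L$, put $R_L=Q_L-Q_{\hat L}$ and $e_L=D_{p+1}(\hat L)$. For $L=[0,1]$, put $R_L=Q_L$ and $e_L=1$. Then $|L|\sup_L\|R_L\|\le2e_L$, and $\sum e_L^\beta\le C$ by (3.7).

On a dyadic interval $I$ we have $x'=(x'-Q_I)+\sum_{L\supseteq I}R_L$. Replace each $R_L$ by its Taylor polynomial of degree $q-1$ at a point of $I$. Markov's inequality on $L$ gives

$$D_q(I)\le C\sum_{L\supseteq I}(|I|/|L|)^{q+1}e_L.$$

If $D_q(I)>\theta$, then some $L\supseteq I$ satisfies $(|I|/|L|)^{q+1}e_L>c\,\theta e_L^\beta$, with a constant $c>0$. Since $1-\beta=(q+1)\beta$, this means

$$|L|/|I|<e_L^\beta(c\theta)^{-1/(q+1)}.$$

For given $L$, the number of such dyadic $I\subset L$ is at most twice the right side. Summation over $L$ completes the proof. $\square$

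## 4. Analysis of the Iterated Radau Method

The truncation error on $I=[t,t+h]$ is

$$d(I)=\max_{0\le\tau\le1}\Big\|x(t+\tau h)-x(t)-h\sum_j\beta_j(\tau)\,x'(t+c_jh)\Big\|.$$

The expression inside the norm is linear in $x'$ and vanishes for $x'\in\mathcal P_{q-1}$. Therefore

$$d(I)\le C\,D_q(I). \tag{4.1}$$

The next lemma is the classical B-convergence argument [9, 11], with the iteration error included. It does not use definability.

**Lemma 4.1.** *Let $f$ be $\mu$-weakly convex, let $I_k=[t_k,t_{k+1}]$, and let $\Delta$ be the diameter of $x([0,t_N])$. With $C=C(q)$, Algorithm 2.2 satisfies*

$$\sup_{[0,t_N]}\|u-x\|\le Ce^{C(\mu t_N+N\kappa^m)}\Big(\sum_kd(I_k)+N\kappa^m\Delta\Big).$$

*Proof.* Put $e_k=\|x_k-x(t_k)\|$ and $d_k=d(I_k)$. Let $(X,K)$ and $(\hat X,\hat K)$ solve (2.4) from $x_k$ and from $x(t_k)$, respectively, and let $\bar X_i=x(t_k+c_ih)$. Then $\bar X$ is the fixed point of (2.5) when $\mathbf 1x_k$ is replaced by $\mathbf 1x(t_k)$ plus a vector of size at most $Cd_k$. The contraction property gives

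$$\|\hat X-\bar X\|\le Cd_k,\qquad\|X-\hat X\|\le Ce_k,\qquad\|X^m-X\|\le C\kappa^m(e_k+d_k+\Delta).$$

With $U=X-\hat X$ and $L=K-\hat K$, Theorem 2.1 gives

$$\|U_q\|^2=e_k^2+2\sum_ib_i\langle L_i,U_i\rangle-\sum_{i,j}m_{ij}\langle L_i,L_j\rangle\le(1+Ch\mu)\,e_k^2,$$

because $\langle L_i,U_i\rangle\le h\mu\|U_i\|^2$. Thus

$$e_{k+1}\le(1+Ch\mu+C\kappa^m)e_k+C(d_k+\kappa^m\Delta).$$

On $I_k$ the curve $x$ lies within $d_k$ of a polynomial of degree $q$. Comparing this polynomial with $u$ at the $q+1$ interpolation nodes, we obtain $\sup_{I_k}\|u-x\|\le C(e_k+d_k+\kappa^m\Delta)$. The discrete Gronwall inequality finishes the proof. $\square$

**Theorem 4.2.** *Let $\mathcal F$ be a definable family of functions on $R^n$, and let $q\ge1$ and $\Lambda\ge0$. There is a constant $C=C(\mathcal F,q,\Lambda)$ with the following property. Let $f\in\mathcal F$ be $\mu$-weakly convex, and let $\partial f(x_0)\ne\emptyset$, $T>0$, $\mu T\le\Lambda$ and $0<\varepsilon\le1$. Then $[0,T]$ has a grid with at most $C\varepsilon^{-1/q}$ steps on which Algorithm 2.2 satisfies*

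$$\sup_{[0,T]}\|u-x\|\le\varepsilon\,T\|x'(0)\|$$

*for every $m\ge C\log(2/\varepsilon)$, including $m=\infty$.*

*Proof.* Put $V=\|x'(0)\|$. Then $\|x'\|\le e^\Lambda V$ on $[0,T]$ and $\Delta\le e^\Lambda TV$. Divide $[0,T]$ into a bounded number of equal intervals $J$ with $\mu|J|\le\min\{\frac14,h_0\}$. If $V=0$, then $u=x$ on this grid.

Otherwise let $0<\tau\le1$, and bisect until $D_q\le TV\tau^{q+1}$ on every interval. Theorem 3.6 gives $N\le C/\tau$, and (4.1) gives $\sum d(I_k)\le CTV\tau^q$. If $m\ge C\log(2/\tau)$, then $N\kappa^m\le\tau^q$. By Lemma 4.1 the error is at most $CTV\tau^q$. Take for $\tau$ a small multiple of $\varepsilon^{1/q}$. $\square$

To remove the dependence on $T$ and on the initial gradient, we show that the flow moves appreciably on only a few time scales.

**Lemma 4.3.** *Let $\mathcal F$ be a family of convex functions which is definable in a polynomially bounded structure. Let $f\in\mathcal F$ have a minimizer, and put $R={\rm dist}(x_0,\arg\min f)$ and $\sigma_j=2^j\|x'(2^j)\|$. Then, for every $\beta>0$,*

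$$\sum_{j=-\infty}^\infty\sigma_j^\beta\le C(\mathcal F,\beta)\,R^\beta.$$

*Proof.* The case $R=0$ is trivial. After translating and rescaling the family, we may assume that every member has the minimum value $0$ at the origin, and that $\|x_0\|=R=1$. By (2.2), $\sigma_j\le1$.

For $0<\eta\le1$, let $S_\eta$ be the set of $t>0$ for which there are $z$ and $w\in\partial f(z)$ with

$$\|z\|\le1,\qquad\|w\|\le2/t,\qquad f(z)\ge\eta^2/(2t). \tag{4.2}$$

These sets form a definable family with parameters $f$ and $\eta$. If $t\|x'(t)\|\ge\eta$, then (2.1) and (2.2) show that $z=x(t/2)$ and $w=-x'(t/2)$ satisfy (4.2). So $t\in S_\eta$.

By convexity, (4.2) implies $f(z)\le\langle w,z\rangle\le2/t$. Let $z$ and $z'$ satisfy (4.2) at times $t$ and $t'\ge8t/\eta^2$. Then

$$\frac{\eta^2}{4t}\le f(z)-f(z')\le\frac2t\|z-z'\|,$$

so $\|z-z'\|\ge\eta^2/8$. The number of points of the unit ball with this separation is bounded in terms of $n$ and $\eta$. Hence the ratio $t'/t$ is bounded in terms of $n$ and $\eta$ for all intervals $[t,t']\subset S_\eta$.

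The supremum of these ratios over the whole family is thus a finite, monotone and definable function of $\eta$. Since the structure is polynomially bounded, it is at most $C\eta^{-C}$. By Theorem 2.3(ii), $S_\eta$ contains at most $C\log(2/\eta)$ powers of $2$. So at most $C\log(2/\eta)$ of the $\sigma_j$ exceed $\eta$, and the lemma follows. $\square$

**Theorem 4.4.** *Let $\mathcal F$ be a family of convex functions on $R^n$ which is semialgebraic, or definable in some polynomially bounded o-minimal structure, and let $q\ge1$. There is a constant $C=C(\mathcal F,q)$ with the following property. Let $f\in\mathcal F$ have a minimizer, and let $\partial f(x_0)\neq\emptyset$ and $0<\varepsilon\le1$. Then there is a grid with at most $C\varepsilon^{-1/q}$ steps on which Algorithm 2.2 satisfies*

$$\sup_{t\ge0}\|u(t)-x(t)\|\le\varepsilon\,{\rm dist}(x_0,\arg\min f)$$

*for every $m\ge C\log(2/\varepsilon)$, including $m=\infty$. The same bound holds for the distance from $x_N$ to the minimizer selected by the flow.*

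*Proof.* We use the notation of Lemma 4.3 with $\beta=1/(q+1)$, and we may assume $R>0$. Let $0<\tau\le1$ and $\theta=R\tau^{q+1}$. Call the interval $[2^j,2^{j+1}]$ *active* if $\sigma_j>\theta$, and *quiet* otherwise. The length of the trajectory on this interval is at most $\sigma_j$.

Bisect each active interval until $D_q\le\theta$. By Theorem 3.6 and Lemma 4.3, this produces at most $C\sum_j(\sigma_j/\theta)^\beta\le C/\tau$ steps. Their truncation errors add up to at most $CR\tau^q$. For the quiet intervals we have

$$\sum_{\rm quiet}\sigma_j\le\theta^{1-\beta}\sum_j\sigma_j^\beta\le CR\tau^q. \tag{4.3}$$

Cover each maximal run of quiet intervals which precedes an active interval by a single step $I=[t,t+h]$. The first such run starts at $t=0$. This at most doubles the number of steps. If $t+c_ih$ lies in the interval $[2^j,2^{j+1}]$ of the run, then

$$h\|x'(t+c_ih)\|\le2\sigma_j/c_1.$$

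So $d(I)$ is at most $C$ times the sum of the $\sigma_j$ over the run. The grid ends with the last active interval, and it has no steps if no interval is active.

We now have $N\le C/\tau$, $\sum d(I_k)\le CR\tau^q$ and $\Delta\le2R$. By (4.3), the length of the trajectory after $t_N$ is at most $CR\tau^q$. For $m\ge C\log(2/\tau)$, Lemma 4.1 therefore bounds the error on $[0,\infty)$ by $CR\tau^q$. Take for $\tau$ a small multiple of $\varepsilon^{1/q}$. $\square$

The convex polynomials of degree at most $d$ form a semialgebraic family, so for them $C=C(n,d,q)$. Theorem 4.4 also holds for any single convex real analytic function with a minimizer, with $C$ depending on $f$, $x_0$ and $q$. Indeed, its restriction to a large closed ball is globally subanalytic and has the same trajectory, while Lemma 4.1 applies to $f$ itself.

## 5. Computation of the Trajectory

In this section we count arithmetic operations, comparisons, and extractions of real roots of univariate polynomials of bounded degree, each at unit cost. By cylindrical decomposition, any fixed semialgebraic map can be evaluated with a bounded number of these operations. The procedure below alternates correction and coarsening, as in [4]. It uses the description of $f$ and the constants of Section 3, and it is meant as a complexity result rather than a practical code.

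**Theorem 5.1.** *Let $\mathcal F$ be a semialgebraic family of convex functions on $R^n$ and let $\eta>0$. There is an algorithm whose input is the parameter of $f\in\mathcal F$, a point $x_0$ with $\partial f(x_0)\ne\emptyset$, a time $T>0$ and $\varepsilon\in(0,1]$. It returns a piecewise polynomial within $\varepsilon T\|x'(0)\|$ of $x$ on $[0,T]$, using at most $C(\mathcal F,\eta)\,\varepsilon^{-\eta}$ operations.*

*Proof.* The case $x'(0)=0$ is trivial, so we rescale to $T=\|x'(0)\|=1$. Replace $f$ by its Moreau envelope with parameter $\varepsilon^2/2$. By (2.3) this moves $x$ by at most $\varepsilon/2$, and it preserves $\|x'\|\le1$. Fix an integer $p\ge18/\eta$, and let $\mathcal D$ be generated by these envelopes under $G$. Let $\Pi_I$ be equidistant interpolation of degree $p$ on $I$, let $L$ be its Lebesgue constant, and put $\gamma=1/(8+8L)$.

Suppose that we know a piecewise polynomial $u$ of degree $p$, with at most $C\delta^{-1/p}$ pieces and $\sup\|u-x\|\le\delta$. For $\delta=1$ we take $u=x_0$. We show how to pass from $\delta$ to $\delta/2$ in $C\delta^{-18/p}$ operations. Repeating this until $\delta\le\varepsilon/2$ proves the theorem.

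*Subdivision.* Take a subinterval of a piece of $u$ and rescale it to $[0,1]$. There $y=(x-u)/\delta$ is bounded by $1$ and solves $\Gamma_\phi$ for a known $\phi\in\mathcal D$. The point $z(t)={\rm prox}_{\phi(t,\cdot)}(0)$ satisfies

$$\|\nabla\phi(t,z(t))\|=\|z(t)\|\le2+\|y'(t)\|.$$

Compute the set $Z$ of Lemma 3.1, enlarged by Theorem 2.3(iii) so that $\|z\|$ is monotone between its points. Let $M$ bound the size of $Z$, and put $\rho=(3M)^{-p-1}$. Cut the interval into $1/\rho$ equal parts, and call a part *regular* if its distance from $Z$ is at least $\rho$. At most $3M$ parts are irregular, and we treat these recursively in the same way.

We start with the pieces of $u$ and stop at the first depth $l$ with $(3M\rho)^l\le\gamma\delta/2$. The remaining irregular parts have total length at most $\gamma\delta/2$. Each piece produces at most $C(3M)^l\le C\delta^{-1/p}$ parts, so the total number of parts is $N'\le C\delta^{-2/p}$.

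Apply Lemma 3.1 to the $\rho/2$-neighbourhood of a regular part. It bounds $y'$, and hence $z$, in $L^2$ there. By monotonicity, $\|z\|$ is bounded on the part itself. After rescaling that part to $[0,1]$ we thus have

$$\int_0^1\|y'\|^2\le C,\qquad\|z(t)\|+\|\nabla\phi(t,z(t))\|\le C. \tag{5.1}$$

*Correction.* On a regular part, let $\phi_\lambda$ be the Moreau envelope in $y$, and let $y_\lambda$ be its flow from $y(0)$. By (2.3) and (5.1), $\|y_\lambda-y\|\le C\sqrt\lambda$. Also $\|\nabla\phi_\lambda\|\le C/\lambda$ on every fixed ball. For an integer $\nu\geq1$, put $\lambda=\nu^{-2}$, $s=\nu^{-5}$ and $k=\nu^3$, and use the step

$$w\ \mapsto\ w-\frac sk\sum_{i=1}^k\nabla\phi_\lambda(t+is/k,\ w). \tag{5.2}$$

This map is nonexpansive because $s\le\lambda$. Freezing the second argument of $\nabla\phi_\lambda$ at $y_\lambda(t)$ causes a local error of at most $Cs^2/\lambda^2$. By Theorem 2.3(iii), the function $\tau\mapsto\nabla\phi_\lambda(\tau,y_\lambda(t))$ has variation at most $C/\lambda$. The quadrature in (5.2) therefore adds a local error of at most $Cs/(k\lambda)$.

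Hence $\nu^5$ steps, which cost $C\nu^8$ operations, give a piecewise constant approximation $w$ of $y$. Its error exceeds the initial error by at most $C/\nu$.

Starting from $x_0$, we pass through the parts from left to right. On a regular part we use $\tilde u=u+\delta w$, initialized with the current value of $\tilde u$. On an irregular part we keep $\tilde u$ constant, which increases the error by at most the length of the part. Taking for $\nu$ a large multiple of $N'$, we obtain

$$\sup\|\tilde u-x\|\le\gamma\delta/2+CN'\delta/\nu\le\gamma\delta.$$

The cost is $CN'\nu^8\le C\delta^{-18/p}$, and $\tilde u$ has at most $C\delta^{-12/p}$ pieces.

*Coarsening.* Bisect $[0,1]$ until $\sup_I\|\tilde u-\Pi_I\tilde u\|\le\delta/4$ on every interval, and let the new $u$ equal $\Pi_I\tilde u$ on $I$. Its error is at most $\delta/2$. An interval is bisected only if $(1+L)(E(x,I)+\gamma\delta)>\delta/4$, which implies $D_p(I)\ge E(x,I)>\gamma\delta$.

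By Theorem 3.6 this happens at most $C\delta^{-1/p}$ times, with a constant that does not depend on the earlier rounds. Each test costs a bounded number of operations per piece of $\tilde u$. So the coarsening costs at most $C\delta^{-13/p}$ operations. $\square$

## 6. Examples

The following lower bounds apply to every approximation with $N$ polynomial pieces of degree $q$, and therefore to Algorithm 2.2. The constants $c>0$ depend only on $q$. In the first three examples $T=1$.

**1. The complexity of $f$ must be bounded.** Let $n=1$ and $M=4N$. The curve with velocity $1-j/(2M)$ on $[j/M,(j+1)/M)$, $0\le j<M$, is the flow of a convex piecewise linear function. Some piece of the approximation contains two adjacent cells. On them $x$ is an affine function minus $|t-j/M|/(4M)$, so the error is at least $cN^{-2}$. Over all convex functions, the order in Theorem 4.2 therefore cannot exceed two.

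**2. The grid must be adapted.** Let $f(x)=|x|$, so that $x(t)=\max\{x_0-t,0\}$. If $x_0$ is the midpoint of one of $N$ equal steps, the error is at least $c/N$.

**3. B-stability and tameness do not suffice without the gradient structure.** The monotone linear system $x_1'=-\omega x_2$, $x_2'=\omega x_1$ has the solution $(\cos\omega t,\sin\omega t)$. For $\omega=\pi(q+3)N$, some piece contains $q+2$ alternating extrema of the cosine. The error is then at least $1$, that is, at least $c\,T\|x'(0)\|/N$.

**4. Theorem 4.4 needs polynomial boundedness.** Let $f(x)=e^{-\alpha x}$ for $x\le1$ and $f(x)=+\infty$ otherwise, with $\alpha>0$ and $x_0=0$. This family is definable with $\exp$. Here $R=1$, and $x(t)=\alpha^{-1}\log(1+\alpha^2t)$ until $x$ reaches $1$.

Some piece contains an interval on which $x$ rises by at least $1/N$. On the second half of that interval it rises by at most $\alpha^{-1}\log2$. The oscillation of a polynomial on an interval is bounded by a multiple of its oscillation on one half. So for large $\alpha$ the error on $[0,\infty)$ is at least $c/N$, although Theorem 4.2 does apply to this family.

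Our arguments give no explicit value for the constants, and in particular no bound on their growth with $n$. We also do not know whether the bound $\varepsilon^{-\eta}$ of Theorem 5.1 can be replaced by a power of $\log(1/\varepsilon)$.
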